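\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Optimal designs for long series with autoregressive errors: blocks, pairs and a devil's staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed fraction of $N$ equidistant time points is to be selected for best linear unbiased estimation in a regression model with stationary errors. We show that, as $N\to\infty$, this non-convex problem converges to a concave problem with an equivalence theorem, for any number of parameters. For AR$(2)$ errors with coefficients $a_1,a_2$, the optimum is attained by blocks of equidistant points if $a_2\le0$ and by blocks of equally spaced pairs if $a_1\le 0<a_2$. For errors of any order $q\ge2$ and small sampling fractions we prove a dichotomy. Positive characteristic roots, the largest of them simple, lead to equidistant blocks. Coefficients $a_1\ge\dots\ge a_q>0$, and all the remaining AR$(2)$ processes, lead to balanced (Sturmian) patterns, and the optimal design density is then given by a complete devil's staircase.
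\end{abstract}

Keywords and Phrases: linear regression; correlated observations; exact design; BLUE; AR processes; equivalence theorem; balanced sequences

AMS Subject classification: Primary 62K05; Secondary 62M10

\section{Introduction}\label{sec1}

We study the regression model
\begin{equation}\label{model}
 y_j=\theta^Tf(j/N)+\epsilon_j\qquad(j=1,\dots,N).
\end{equation}
Here $\theta\in\R^m$ is unknown, $f:[0,1]\to\R^m$ is continuous, and the errors form a centered stationary sequence with known autocovariances $r_k$, scaled so that $r_0=1$. Only $n$ of the $N$ responses can be observed. A design is thus a set $S\subset\{1,\dots,N\}$ of size $n$. The best linear unbiased estimator (BLUE) has the information matrix
\[
 M(S)=X_S^T\Sigma_S^{-1}X_S,\qquad X_S=\big(f^T(j/N)\big)_{j\in S},\quad \Sigma_S=(r_{j-k})_{j,k\in S},
\]
and one wants to maximize a function of it. Since $M(S)$ is not additive in the observations, the convex theory for uncorrelated errors [see \citet{puk}] does not apply.

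Much of the literature refines the design while a continuous time error process is kept fixed [see \citet{sy}, \citet{hk}, \citet{ritter}, \citet{dpz19}]. \citet{bh} and \citet{zdp} let the observation period grow with $n$. They treat ordinary least squares with designs generated by a quantile function, and their criteria are in general not convex. \citet{phm} bound the optimum by a convex relaxation, and \citet{dov} optimize over renewal sampling schemes. Exact solutions are available mainly for AR$(1)$ errors, where the information is a sum over the gaps between observations [see \citet{blight}, \citet{dkp}, \citet{dk}]. For higher orders all gaps interact.

Our starting point is the paper of \citet{dpz16}, who proposed designs on a grid for one-parameter models with AR$(1)$ and AR$(2)$ errors. They let the autoregressive roots tend to one, pass to a continuous time model and round the quantiles of the resulting density to the grid. The quality of the selected points is assessed numerically. Processes with a negative root are left aside because they have no continuous analogue.

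Here we keep the error process fixed, let $n/N\to\alpha\in(0,1)$, and optimize over all subsets of the grid. Section~\ref{sec2} shows that the limiting problem is concave and that the errors enter it through a single function, the information rate $J$. In Sections~\ref{sec3} and~\ref{sec4} we determine $J$ and the patterns that attain it for errors
\begin{equation}\label{ar}
 \epsilon_j-a_1\epsilon_{j-1}-\dots-a_q\epsilon_{j-q}=z_j ,
\end{equation}
where $z_j$ is white noise of variance $\sigma_z^2$ and the roots of $z^q-a_1z^{q-1}-\dots-a_q$ lie in the open unit disc. The results are as follows, with $q\ge 2$ in the last two lines.
\begin{center}
\small
\begin{tabular}{lll}
\hline
errors & densities covered & optimal pattern\\
\hline
AR$(1)$; AR$(2)$ with $a_2\le0$ & all & equidistant blocks\\
AR$(2)$ with $a_1\le0<a_2$ & all & blocks of adjacent pairs\\
AR$(2)$ with $a_1,a_2>0$ & small & balanced\\
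AR$(q)$, roots $p_1>p_2\ge\dots\ge p_q>0$ & small & equidistant blocks\\
AR$(q)$ with $a_1\ge\dots\ge a_q>0$ & small & balanced\\
\hline
\end{tabular}
\end{center}
A balanced design has the points $\lfloor i\beta+\vartheta\rfloor$, $i=1,2,\dots$. Under a regularity condition, the optimal density in the block cases takes only the values $0,1,\frac12,\frac13,\dots$. In the balanced cases it is continuous, yet it stays constant on an interval at every rational level that it crosses, and these intervals have full measure. This happens already for $f(t)=t$. The last three lines of the table follow from one criterion: if $r_k\sim Cp^k$ and close observations carry less information than distant ones, then $C>1$ gives blocks and $C<1$ gives balanced designs. Section~\ref{sec5} contains examples.

Balanced ground states and complete devil's staircases are classical for lattice gases with convex pair potentials [see \citet{hub}, \citet{bb}, \citet{aubry}]. \citet{hajek} proved that balanced sequences are optimal for multimodular costs, and \citet{ds} found them in the optimal observation of a scalar Kalman filter. We use Hajek's averaging argument. The information of the BLUE, however, is not a pair energy, and the main task is to find the sign of its interactions at every range.

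\section{The limiting design problem}\label{sec2}

Throughout the paper, $r_k$ is the $k$-th Fourier coefficient of a continuous spectral density $s$ with $s_0=\min s>0$, and $b=1/s(0)$. For a finite set $S\subset\Z$ and a function $v$ on $S$ put
\begin{equation}\label{var}
 I(S;v)=v^T\Sigma_S^{-1}v=\max_w\,\big(2w^Tv-w^T\Sigma_Sw\big),\qquad I(S)=I(S;\one).
\end{equation}
Thus $I(S)$ is the information in the location model $f=1$. It is invariant under translations, increases with $S$, and is at most $|S|/s_0$. The differences between consecutive points of $S$ are called its gaps.

\subsection{The information rate}

\begin{lemma}\label{block}
{\rm(i)} Let $B_x=\{x+1,\dots,x+L\}$. There are numbers $\delta_L\to0$ such that, for all $S$ and $v$,
\[
 I(S;v)\le\frac{1+\delta_L}{L}\sum_{x\in\Z}I(S\cap B_x;v).
\]
{\rm(ii)} For each $\delta>0$ there is $d\ge1$ such that $I(\bigcup_i S_i;v)\ge(1+\delta)^{-1}\sum_iI(S_i;v)$ whenever the sets $S_i$ are at distances greater than $d$ from each other.
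\end{lemma}

\begin{proof}
(i) There are $L$ partitions of $\Z$ into intervals of length $L$. For the $i$-th partition, obtain $\Sigma^{(i)}$ from $\Sigma_S$ by setting the entries between different intervals to zero. The average $\bar\Sigma$ of these matrices has the entries $r_{x-y}(1-|x-y|/L)_+$. It belongs to the Fej\'er mean of $s$, which converges uniformly to $s$. Hence $\bar\Sigma\le(1+\delta_L)\Sigma_S$. Matrix inversion is convex, so $\Sigma_S^{-1}\le(1+\delta_L)L^{-1}\sum_i(\Sigma^{(i)})^{-1}$.

(ii) Take an even trigonometric polynomial $\tilde s$, of degree at most $d$ say, with $s\le\tilde s\le(1+\delta)s$. Its covariance matrices satisfy $\Sigma_{\cup S_i}\le\tilde\Sigma_{\cup S_i}=\bigoplus\tilde\Sigma_{S_i}\le(1+\delta)\bigoplus\Sigma_{S_i}$.
\end{proof}

Let $J_L$ be the least concave function on $[0,1]$ such that $J_L(|T|/L)\ge I(T)/L$ for all $T\subset\{1,\dots,L\}$. It is nondecreasing and $0\le J_L(\rho)\le\rho/s_0$, so it is Lipschitz with constant $1/s_0$. Lemma~\ref{block}(i) and Jensen's inequality give $J_N\le(1+\delta_L)(1+L/N)J_L$. Therefore $\limsup J_N\le\liminf J_L$, and the \emph{information rate}
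\[
 J=\lim_{L\to\infty}J_L
\]
exists as a uniform limit and is concave.

Next let $P=\Sigma_{\{1,\dots,N\}}^{-1}$, $w=P\one$ and $U=\{1,\dots,N\}\setminus S$. Since $I(S)$ is the minimum of $g^TPg$ over the vectors $g$ that equal one on $S$,
\begin{equation}\label{loss}
 I(S)=\one^Tw-w_U^T(P_{UU})^{-1}w_U .
\end{equation}
By Fej\'er's theorem,
\[
 \|w-b\one\|^2\le \frac{1}{2\pi s_0^2}\int_{-\pi}^{\pi}|1-bs(\omega)|^2\Big|\sum_{j=1}^Ne^{ij\omega}\Big|^2d\omega=o(N).
\]
As $P\le\Id/s_0$, we obtain $J(1)=b$ and $J(\rho)\le b-s_0b^2(1-\rho)$. Together with concavity this shows that $J$ is strictly increasing.

\subsection{Optimal densities}

A sequence of designs $S_N$ has \emph{density} $\rho$ if $N^{-1}\sum_{j\in S_N}\delta_{j/N}$ converges weakly to $\rho(t)dt$. If $|S_N|=\lfloor\alpha N\rfloor$, then some subsequence has a density in
\[
 \cD_\alpha=\Big\{\rho:\ 0\le\rho\le1,\ \int_0^1\rho(t)\,dt=\alpha\Big\}.
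\]
Define
\[
 \cM(\rho)=\int_0^1f(t)f^T(t)\,J(\rho(t))\,dt .
\]
Let $S_N$ have density $\rho$, and fix $L$ and $c\in\R^m$. The functions $\rho_{N,L}(t)=|S_N\cap B_{\lfloor Nt\rfloor}|/L$ converge to $\rho$ weakly in $L^2[0,1]$. Lemma~\ref{block}(i) and the uniform continuity of $f$ yield
\[
 c^TM(S_N)c/N\le(1+\delta_L)\int_0^1(c^Tf)^2J_L(\rho_{N,L})\,dt+o(1).
\]
A continuous concave functional is weakly upper semicontinuous. Letting $N\to\infty$ and then $L\to\infty$, we get
\begin{equation}\label{upper}
 \limsup_{N\to\infty}\,c^TM(S_N)c/N\le c^T\cM(\rho)c .
\end{equation}

This bound is attained. Suppose first that $\rho\in\cD_\alpha$ is a step function, and take $\delta$ and $d$ from Lemma~\ref{block}(ii). For each value $\rho_i$ of $\rho$, the point $(\rho_i,J_L(\rho_i))$ is a convex combination of two points $(|T|,I(T))/L$ and $(|T'|,I(T'))/L$. Divide the corresponding part of the grid into intervals of length $L$, separated by $d$ empty sites. Fill these intervals with translates of $T$ and $T'$, evenly interleaved in the proportions of the convex combination. The resulting designs have density $\rho L/(L+d)$, and
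\[
 M(S_N)/N\ge\frac{L}{(1+\delta)(L+d)}\int_0^1ff^TJ_L(\rho)\,dt-o(1)\,\Id .
\]
Now let $L\to\infty$ and then $\delta\to0$, and approximate a general $\rho\in\cD_\alpha$ by its averages over short intervals. A diagonal sequence, completed by $o(N)$ points, has $\lfloor\alpha N\rfloor$ points, has density $\rho$, and satisfies $M(S_N)/N\to\cM(\rho)$.

Let the criterion $\Phi$ be continuous, concave and nondecreasing on the nonnegative definite matrices, for example $\Phi=\det^{1/m}$. The two bounds show that the optimal value of $\Phi(M(S)/N)$ converges to the supremum of $\Phi(\cM(\rho))$ over $\cD_\alpha$. They also show that every limit density of an asymptotically optimal sequence attains this supremum. The map $\cM$ is concave in the Loewner order, so $\Phi\circ\cM$ is concave.

Suppose that $\rho^*\in\cD_\alpha$, that $\cM(\rho^*)$ is nonsingular and that $\Phi$ is differentiable there. Put
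\[
 \psi(t)=f^T(t)\,\nabla\Phi(\cM(\rho^*))\,f(t)\ge0 .
\]
Concavity of $\Phi$ gives
\begin{equation}\label{lin}
 \Phi(\cM(\rho))\le\Phi(\cM(\rho^*))+\int_0^1\psi\,\big(J(\rho)-J(\rho^*)\big)\,dt .
\end{equation}
Hence $\rho^*$ is optimal if it maximizes $\int\psi J(\rho)$ over $\cD_\alpha$. Conversely, if $\rho^*$ is optimal, then $\Phi((1-u)\cM(\rho^*)+u\cM(\rho))\le\Phi(\cM(\rho^*))$ for $0\le u\le1$. Differentiating at $u=0$ shows that $\rho^*$ maximizes $\int\psi J(\rho)$.

The supremum of $\int\psi J(\rho)$ over $\cD_\alpha$ is concave in $\alpha$. Let $\kappa$ be a supergradient. Then the maximizers in $\cD_\alpha$ are those elements that maximize $\int(\psi J(\rho)-\kappa\rho)$ without the integral constraint, and this is a pointwise problem. We arrive at the following theorem.

\begin{theorem}\label{th1}
Let $0<\alpha<1$. Then
\[
 \lim_{N\to\infty}\ \max_{|S|=\lfloor\alpha N\rfloor}\Phi(M(S)/N)=\max_{\rho\in\cD_\alpha}\Phi(\cM(\rho)).
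\]
The problem on the right is concave, and it is solved by every limit density of an asymptotically optimal sequence of designs. If $\cM(\rho^*)$ is nonsingular and $\Phi$ is differentiable there, then $\rho^*\in\cD_\alpha$ is optimal if and only if, for some $\kappa$ and almost all $t$,
\[
 \psi(t)J(\rho^*(t))-\kappa\rho^*(t)=\max_{0\le\rho\le1}\big\{\psi(t)J(\rho)-\kappa\rho\big\}.
\]
\end{theorem}

Let $R(c)$ be the set of maximizers of $J(\rho)-c\rho$ on $[0,1]$. It is a single point for all but countably many $c$, and it is nonincreasing in $c$. We call the problem \emph{regular} if some optimal $\rho^*$ satisfies the differentiability assumption and all level sets of $\psi$ have measure zero. The latter holds if $f$ is analytic on $[0,1]$ and $\psi$ is not constant. In a regular problem $\kappa>0$, because otherwise $\rho^*=1$. Thus
\begin{equation}\label{density}
 \rho^*(t)=R\big(\kappa/\psi(t)\big)\qquad\text{for almost all }t .
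\end{equation}
By \eqref{lin} every optimal density solves the same pointwise problem, so $\rho^*$ is unique. In particular, the exact optimal designs have density \eqref{density}.

\section{Autoregressive errors of order one and two}\label{sec3}

Let $q=2$ in \eqref{ar}, where $a_2=0$ is allowed. The Fourier coefficients $Q_k=Q_{-k}$ of $1/s$ vanish for $|k|>2$, and
\[
 \sigma_z^2Q_0=1+a_1^2+a_2^2,\qquad\sigma_z^2Q_1=-a_1(1-a_2),\qquad\sigma_z^2Q_2=-a_2 .
\]
Write $Q=(Q_{x-y})_{x,y\in\Z}$ and $\chi=-Q_2$. The matrix $P$ in \eqref{loss} agrees with the corresponding section of $Q$ except in two $2\times2$ corners [see formula (4.2) in \citet{dpz16}].

For upper bounds on $I(S)$ we add the points $1,2,N-1,N$ to $S$. This does not decrease $I(S)$ and changes $|S|$ by at most four. Let $h_1,\dots,h_{n-1}$ be the gaps, so that $h_1=h_{n-1}=1$. Then \eqref{loss} reads
\begin{equation}\label{loss2}
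 I(S)=bN-b^2\Lambda(S)+O(1),\qquad\Lambda(S)=\one^T(Q_{UU})^{-1}\one .
\end{equation}
Here and below, $O(1)$ is bounded by a constant that depends only on the process.

A gap of length $h$ contains $h-1$ unobserved sites. Let $Q^{(h)}$ be the section of $Q$ of that size. For a vector $u$ on these sites let $F(u)=2\cdot\one^Tu-u^TQ^{(h)}u$, and let $u^-$ and $u^+$ be its first and last entries. All three quantities are zero if $h=1$. Different gaps interact only through $Q_2$, so
\begin{equation}\label{Lam}
 \Lambda(S)=\max_{u_1,\dots,u_{n-1}}\Big\{\sum_iF(u_i)+2\chi\sum_iu_i^+u_{i+1}^-\Big\}.
\end{equation}

We compare $S$ with the periodic sets $\cP=\{0,h\}+(h+h')\Z$, whose gaps alternate between $h$ and $h'$. Define
\[
 j(h,h')=\Big(\sum_{x\in\cP}r_x\Big)^{-1},\qquad j(h)=j(h,h)=\Big(\sum_{k\in\Z}r_{kh}\Big)^{-1}.
\]
The sums are at least $s_0$. If $T$ consists of consecutive points of $\cP$, the choice $w=j(h,h')\one$ in \eqref{var} gives
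\begin{equation}\label{mean}
 I(T)\ge|T|\,j(h,h')-O(1).
\end{equation}
The periodic counterpart of \eqref{Lam} is
\[
 \Lambda_{h,h'}=\max_{u,v}\big\{F(u)+F(v)+2\chi(u^+v^-+v^+u^-)\big\}.
\]
This is a strictly concave problem, because $Q$ is positive definite on periodic sequences. The function $g(y)=j(h,h')\sum_{x\in\cP}r_{y-x}$ equals one on $\cP$, and $Qg=0$ outside $\cP$. Hence $(1-g)/b$ is the maximizer, and $\Lambda_{h,h'}$ is its sum over one period. It follows that
\begin{equation}\label{per}
 b(h+h')-b^2\Lambda_{h,h'}=2j(h,h').
\end{equation}

\subsection{The case $a_2\le0$}

For $h=h'$ the maximizer consists of two copies of a symmetric vector $u_{(h)}$. If $v_h$ denotes its end value, then $\Lambda_{h,h}=2F(u_{(h)})+4\chi v_h^2$. Insert $u_i=u_{(h_i)}$ in \eqref{Lam}. Since $\chi\le0$, we have $2\chi vv'\ge\chi(v^2+v'^2)$, and so $\Lambda(S)\ge\frac12\sum_i\Lambda_{h_i,h_i}$. By \eqref{loss2} and \eqref{per},
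\begin{equation}\label{case1}
 I(S)\le\sum_ij(h_i)+O(1).
\end{equation}

\subsection{The case $a_1\le0<a_2$}

Now $\chi>0$, and odd and even gaps behave differently. For $h\ge2$ let $g_h$ and $g_h\phi_h$ be the first and last entries in the first row of $(Q^{(h)})^{-1}$. Let $\mu_h$ be the sum of this row and $\ell_h$ the sum of all entries. For $h=1$ all four numbers are zero. Note that $\phi_2=1$ and $|\phi_h|<1$ for $h\ge3$.

If $c$ is the last column of $(Q^{(h)})^{-1}$, block inversion gives $(Q^{(h)})^{-1}=((Q^{(h-1)})^{-1}\oplus0)+cc^T/g_h$. This yields the Levinson--Durbin relations
\[
 g_{h-1}=g_h(1-\phi_h^2),\qquad\mu_{h-1}=\mu_h(1-\phi_h),\qquad\ell_h-\ell_{h-1}=\mu_h^2/g_h .
\]
In particular $\mu_h>0$ for $h\ge2$. After conjugation by $\mathrm{diag}((-1)^x)$, the positive definite matrix $Q^{(h)}$ has nonpositive off-diagonal entries, and hence a nonnegative inverse. Therefore $(-1)^h\phi_h\ge0$.

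For odd $h$ put $\gamma_h=g_h(1+\phi_h)\le g_h$. For even $h$ the relations above give
\[
 \gamma_{h+1}=\frac{g_h}{1-\phi_{h+1}},\qquad
 \ell_{h+1}-\ell_h=\frac{1+\phi_{h+1}}{1-\phi_{h+1}}\,(\ell_h-\ell_{h-1}).
\]
Since $\phi_{h+1}\le0\le\phi_h$, we conclude that
\begin{equation}\label{even}
 \mu_{h\pm1}\le\mu_h,\qquad\gamma_{h\pm1}\le g_h,\qquad\ell_{h-1}+\ell_{h+1}\le2\ell_h\qquad(h\text{ even}).
\end{equation}

Introduce one coordinate for each end of each gap. Let $\mu$ be the vector with entry $\mu_{h_i}$ at both ends of gap $i$, and let $G$ be block diagonal with blocks $g_{h_i}\left(\begin{smallmatrix}1&\phi_{h_i}\\ \phi_{h_i}&1\end{smallmatrix}\right)$. Let $A$ be the symmetric matrix with entry $\chi$ between the right end of each gap and the left end of the next one, and zeros elsewhere. The Woodbury identity gives
\[
 \Lambda(S)=\sum_i\ell_{h_i}+\Psi(\mu,G),\qquad\Psi(\mu,G)=\mu^TA(\Id-GA)^{-1}\mu .
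\]
Because $Q_{UU}$ is positive definite, the eigenvalues of $GA$, which are those of $G^{1/2}AG^{1/2}$, are less than one. We bound $\Psi$ from below in two steps.

First, $\Psi$ is monotone in the Loewner order. If $0\le G'\le G$, then $G'^{1/2}=KG^{1/2}$ with $\|K\|\le1$, so the eigenvalues of $G'A$ are also less than one. Along the segment from $G'$ to $G$ we have $d\Psi=v^T(dG)v\ge0$, where $v=A(\Id-GA)^{-1}\mu$. For an odd gap, $\gamma_h$ is the smaller eigenvalue of its block. We may therefore replace that block by $\gamma_h\Id$.

After this replacement all entries of $\mu$, $G$ and $A$ are nonnegative. By the Perron--Frobenius theorem the spectral radius of $GA$ is an eigenvalue, so it is less than one. Thus $\Psi=\sum_{k\ge0}\mu^TA(GA)^k\mu$, which is monotone in each entry of $\mu$ and $G$. Let $h^\pm=h$ for odd $h$ and $h^\pm=h\pm1$ for even $h$. By \eqref{even} we may, for either sign, replace every block by $\gamma_{h_i^\pm}\Id$ and every $\mu_{h_i}$ by $\mu_{h_i^\pm}$.

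Now $G$ is diagonal, so $\Psi$ splits into terms $\Psi_2(h_i^\pm,h_{i+1}^\pm)$, each given by the same formula with $2\times2$ matrices. For odd $h,h'$, the Woodbury identity for the periodic problem gives
\[
 \Lambda_{h,h'}=\ell_h+\ell_{h'}+2\Psi_2(h,h').
\]
Indeed, only vectors with equal entries at the two ends of each gap occur there, and on such vectors the blocks of $G$ act as $\gamma_h$ and $\gamma_{h'}$. Averaging over the two signs and using the last inequality in \eqref{even}, we obtain $\Lambda(S)\ge\frac14\sum_\pm\sum_i\Lambda_{h_i^\pm,h_{i+1}^\pm}$. Since $h^++h^-=2h$, formulas \eqref{loss2} and \eqref{per} turn this into
\begin{equation}\label{case2}
 I(S)\le\frac12\sum_\pm\sum_{i=1}^{n-2}j(h_i^\pm,h_{i+1}^\pm)+O(1).
\end{equation}

It remains to compare patterns with two odd gaps. The roots are $e^{-\lambda}$ and $-e^{-\nu}$ with $\lambda\ge\nu>0$. By partial fractions, $r_k$ is a positive multiple of $e^{-\lambda|k|}/\sinh\lambda+(-1)^ke^{-\nu|k|}/\sinh\nu$. For odd $h,h'$ with $h+h'=2d$, the sum $\sum_kr_{h+2dk}$ is therefore the same multiple of
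\[
 \frac{\cosh\lambda y}{\sinh\lambda\,\sinh\lambda d}-\frac{\cosh\nu y}{\sinh\nu\,\sinh\nu d},\qquad y=|d-h| .
\]
This expression is nonincreasing in $y\in[0,d]$, because $\lambda/\sinh\lambda$ and $\sinh\lambda y/\sinh\lambda d$ are nonincreasing in $\lambda$. So the sum is smallest at $h=1$, that is,
\begin{equation}\label{pairs}
 j(h,h')\le j(1,h+h'-1)\qquad(h,h'\text{ odd}).
\end{equation}

\subsection{The information rate in both cases}

For $h=1,2,\dots$ define a pattern of density $1/h$ and its information per observation by
\[
 \begin{array}{lll}
 \cP_h=h\Z, & \iota_h=j(h), & \text{if }a_2\le0,\\[1mm]
 \cP_h=\{0,1\}+2h\Z,\quad & \iota_h=j(1,2h-1),\quad & \text{if }a_1\le0<a_2 .
 \end{array}
\]
Let $\tilde J$ be the least concave majorant of the origin and the points $(1/h,\iota_h/h)$. By \eqref{mean}, $\tilde J\le J$. Since also $\tilde J(1)=b$, the function $\tilde J$ is nondecreasing and Lipschitz.

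In the other direction, \eqref{case1}, \eqref{case2} and \eqref{pairs} give $I(S)\le\sum_hn_h\iota_h+O(1)$ with weights $n_h\ge0$ such that $\sum n_h=|S|+O(1)$ and $\sum hn_h=N+O(1)$. As $\iota_h\le h\tilde J(1/h)$, Jensen's inequality yields $I(S)\le N\tilde J(|S|/N)+O(1)$. Hence $J=\tilde J$, which establishes the next result.

\begin{theorem}\label{th2}
Let the errors be {\rm AR}$(2)$ with $a_2\le0$ or $a_1\le0$. Then $J$ is the least concave majorant of the origin and the points $(1/h,\iota_h/h)$, $h\ge1$. Every $S\subset\{1,\dots,N\}$ satisfies
\[
 I(S)\le NJ(|S|/N)+O(1).
\]
In a regular problem, for almost all $t$, the optimal density is zero if $\psi(t)\iota_h<\kappa$ for all $h$. Otherwise it equals $1/h(t)$, where $h(t)$ maximizes $(\psi(t)\iota_h-\kappa)/h$.
\end{theorem}

\section{Autoregressive errors of arbitrary order}\label{sec4}

We work under two assumptions, which are verified for autoregressive errors in Section~\ref{families}.
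\begin{itemize}
\item[(A)] For $k\ge1$, $r_k=Cp^k(1+\varepsilon_k)$ with $\varepsilon_k=O(\tau^k)$, where $p,\tau\in(0,1)$, $C>0$ and $C\ne1$.
\item[(B)] For every $h$ there is $\zeta_h>0$ such that $I(S)\le|S|-\zeta_h\nu_h(S)$ for all finite $S$, where $\nu_h(S)$ is the number of gaps of $S$ not exceeding $h$.
\end{itemize}
An isolated observation has information one, so (B) says that short gaps cause a loss. For AR$(1)$ errors with $a_1>0$ one has $C=1$.

\subsection{Sparse designs}

A set is \emph{sparse} if all its gaps are at least $H$. The integer $H$ is chosen large enough for the finitely many requirements below, and $\eta=\max(p,\tau)^H$. The constants in $O(\eta)$ depend only on the process. The same holds for a constant $B\ge1$, which we enlarge when necessary. We require $B\eta<1/2$.

For a finite set $T$ put $r_{T,x}=(r_{x-z})_{z\in T}$ and
\[
 G_T(x,y)=r_{x-y}-r_{T,x}^T\Sigma_T^{-1}r_{T,y},\qquad u_T(x)=1-r_{T,x}^T\Sigma_T^{-1}\one .
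\]
If $x\notin T$ and $T\cup\{x\}$ is sparse, the absolute row sums of $\Sigma_{T\cup\{x\}}-\Id$ are $O(\eta)$. Hence the entries of $\Sigma_T^{-1}r_{T,x}$ are $O(\eta)$, and both $u_T(x)$ and $G_T(x,x)$ equal $1+O(\eta)$.

The next lemma describes how covariance passes through any number of observed points. It is essential that its error terms are relative.

\begin{lemma}\label{key}
Let $x\notin T$ and let $T\cup\{x\}$ be sparse. Let $x=x_0<x_1<\dots<x_n$ be its points in $[x,\infty)$, and put $x_{n+1}=\infty$. There are numbers
\[
 A_0=C(1+O(\eta)),\qquad A_{l+1}=(1-C)A_l\,(1+O(\eta)),
\]
not depending on $y$, such that
\[
 G_T(x,y)=A_l\,p^{y-x}(1+O(\eta))\qquad\text{for }x_l+H\le y\le x_{l+1}-H .
\]
\end{lemma}

\begin{proof}
Give negative indices to the points on the left of $x$, and write
\[
 p^{x-y}G_T(x,y)=\sum_k\gamma_k\,p^{x_k-y}r_{y-x_k}.
\]
Here $\gamma_0=1$, and for $k\ne0$ the number $-\gamma_kp^{x_k-x}$ is an entry of $\Sigma_T^{-1}r_{T,x}$. So $\sum_{k<0}|\gamma_k|=O(\eta)$. Keep the coefficients with $k\le0$ fixed. Then $\gamma_1,\dots,\gamma_n$ are the only numbers for which the sum vanishes at $y=x_1,\dots,x_n$, because $\Sigma_{\{x_1,\dots,x_n\}}$ is nonsingular. We construct them by a fixed point argument.

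For arbitrary $\gamma_1,\dots,\gamma_n$ put $A_l=C\sum_{k\le l}\gamma_k$. For $x_l<y\le x_{l+1}$, assumption (A) shows that the sum equals
\begin{equation}\label{row}
 A_l+\gamma_{l+1}1_{\{y=x_{l+1}\}}+E_l(y),
\end{equation}
where
\[
 E_l(y)=C\sum_{k\le l}\gamma_k\varepsilon_{y-x_k}+\sum_{k:\,x_k>y}\gamma_kp^{x_k-y}r_{x_k-y}.
\]
Fix $\delta\in(0,1)$ with $C\delta\le|1-C|/2$. Given $(\sigma_0,\dots,\sigma_{n-1})\in[1-\delta,1+\delta]^n$, define $\gamma_{l+1}=-\sigma_lA_l$ recursively. Then $A_{l+1}=(1-C\sigma_l)A_l$, and $|1-C\sigma_l|$ lies between $\frac12|1-C|$ and $\frac32|1-C|$. Consequently
\[
 |\gamma_k|\le B^{1+|k-l|}|A_l|\qquad\text{for all }k\text{ and }0\le l\le n .
\]
Let $y=x_{l+1}$ or $x_l+H\le y\le x_{l+1}-H$. Each $x_k\ne y$ is at distance at least $H\max(1,|k-l|-1)$ from $y$. The coefficient of $\gamma_k$ in $E_l(y)$ is therefore $O(\eta^{\max(1,|k-l|-1)})$, and summation gives $E_l(y)=O(\eta)A_l$.

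For large $H$ the continuous map $\sigma\mapsto(1+E_l(x_{l+1})/A_l)_{l<n}$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $\sigma_l=1+O(\eta)$. At this fixed point \eqref{row} vanishes for $y=x_{l+1}$ and every $l<n$, so we have found the true coefficients. The assertions now follow from \eqref{row}.
\end{proof}

Let $x<y$ lie outside $T$, with $T\cup\{x,y\}$ sparse, and put
\[
 V_T(x,y)=I(T\cup\{x,y\})-I(T\cup\{x\})-I(T\cup\{y\})+I(T).
\]
Adding a set of points to $T$ increases $I$ by $u^TG^{-1}u$, where $u$ and $G$ are the restrictions of $u_T$ and $G_T$ to that set. Inverting a $2\times2$ matrix, we find
\begin{equation}\label{V}
 V_T(x,y)=\frac{-2u_xu_yG_{xy}+G_{xy}^2\,(u_x^2/G_{xx}+u_y^2/G_{yy})}{G_{xx}G_{yy}-G_{xy}^2}=-2G_T(x,y)(1+O(\eta)).
\end{equation}
When $T$ lies between $x$ and $y$, we write $V(h_1,\dots,h_l)$ for $V_T(x,y)$, where $h_1,\dots,h_l$ are the gaps of $T\cup\{x,y\}$. Lemma~\ref{key} gives
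\begin{equation}\label{Vb}
 V(h,h')=2C(C-1)p^{h+h'}(1+O(\eta)),\qquad|V(h_1,\dots,h_l)|\le B^lp^{h_1+\dots+h_l}.
\end{equation}
By telescoping, a sparse set with gaps $h_1,\dots,h_{n-1}$ has information
\begin{equation}\label{exp}
 I(S)=n+\sum_{l=1}^{n-1}\sum_{i=1}^{n-l}V(h_i,\dots,h_{i+l-1}).
\end{equation}
We call $(h_i,\dots,h_{i+l-1})$ a window. The windows that contain a given gap contribute at most $\sum_ll(B\eta)^l=O(1)$ in absolute value.

Assumption (B) allows us to restrict attention to sparse sets.

\begin{lemma}\label{transfer}
Let $e$ be concave on $[H,\infty)$ with $e(\infty)=1$, and let $J(\rho)\ge\rho\,e(1/\rho)$ for $0<\rho<1/H$. Suppose that every sparse set $S=\{x_1<\dots<x_n\}$ satisfies
\begin{equation}\label{sparsebound}
 I(S)\le n\,e(\beta)+O(1),\qquad\beta=(x_n-x_1+H)/n .
\end{equation}
Then there is $\rho_0\in(0,1/H)$ such that $J(\rho)=\rho\,e(1/\rho)$ on $(0,\rho_0]$. Moreover, $I(S)\le NJ(|S|/N)+O(1)$ for all $S\subset\{1,\dots,N\}$ with $|S|\le\rho_0N$.
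\end{lemma}

\begin{proof}
We first bound the weights $w=\Sigma_S^{-1}\one$ by the argument of \citet{ct}. For $\Delta=\mathrm{diag}(\exp(\omega x))_{x\in S}$ and small $|\omega|>0$,
\[
 \|\Delta\Sigma_S\Delta^{-1}-\Sigma_S\|\le\sum_k|r_k|\big(\exp|\omega k|-1\big)\le s_0/2 .
\]
Using both signs of $\omega$, we get $|(\Sigma_S^{-1})_{xy}|\le2s_0^{-1}\exp(-|\omega||x-y|)$. Hence $|w_x|\le W$, with $W$ independent of $S$.

Choose $D>H$ with $4W^2\sum_{k>D}k|r_k|<\zeta_H/2$, and put $c_0=1-\zeta_D/4$. We claim that for $c\ge c_0$ every maximizer $S\subset\{1,\dots,N\}$ of $I(S)-c|S|$ is sparse. Cut $S$ at all gaps larger than $D$, and suppose that a piece $T$ has a gap smaller than $H$. Splitting the optimal weights in \eqref{var} between $T$ and $S\setminus T$ gives
\[
 I(S)<I(S\setminus T)+I(T)+\zeta_H/2 .
\]
The average of the inequalities (B) for $h=H$ and $h=D$ gives
\[
 I(T)\le|T|-\zeta_H/2-\zeta_D(|T|-1)/2\le c_0|T|-\zeta_H/2 .
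\]
So $S\setminus T$ is better than $S$, which proves the claim.

The function $\tilde J(\rho)=\rho\,e(1/\rho)$ is concave, with $\tilde J(0+)=0$ and $\tilde J'(0+)=1$. For $\rho\le\rho_0$, with $\rho_0$ small, it has a supporting line $\rho'\mapsto a+c\rho'$ at $\rho$ with $c\ge c_0$ and $0\le a\le b$. Apply \eqref{sparsebound} to a maximizer of $I(S)-c|S|$. Since $e(\beta)\le a\beta+c$ and $n\beta\le N+H$, we find $I(S)\le aN+c|S|+O(1)$ for every $S\subset\{1,\dots,N\}$. Both assertions follow.
\end{proof}

\subsection{The case $C>1$}

Let $V_l(h)=V(h,\dots,h)$, with $l$ arguments. The identity $J(1)=b$ for the process $(\epsilon_{kh})_k$ shows that an equidistant design has asymptotic information $j(h)=1/\sum_kr_{kh}$ per observation. By \eqref{exp}, $j(h)=1+\sum_lV_l(h)$ for $h\ge H$. Consequently, for sparse $S$,
\[
 I(S)-\sum_ij(h_i)=\sum_{l\ge2}\sum_{i=1}^{n-l}\Big[V(h_i,\dots,h_{i+l-1})-\frac1l\sum_{k=i}^{i+l-1}V_l(h_k)\Big]+O(1).
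\]
The bracket vanishes for a constant window. Call $i$ a \emph{change} if $h_i\ne h_{i+1}$, and put $m_i=\min(h_i,h_{i+1})$. By \eqref{Vb}, the bracket of length two at a change equals
\[
 -C(C-1)(p^{h_i}-p^{h_{i+1}})^2+O(\eta)p^{2m_i}\le-\big(C(C-1)(1-p)^2-O(\eta)\big)p^{2m_i}.
\]
A nonconstant window of length $l\ge3$ contains a change $i$ for which $m_i$ is its smallest gap. Its bracket is at most $2(Bp^{m_i})^l$ in absolute value, and we charge it to that change. The total charged to $i$ is at most $\sum_{l\ge3}2l(Bp^{m_i})^l=O(\eta)p^{2m_i}$. For large $H$ we obtain
\begin{equation}\label{changes}
 I(S)\le\sum_ij(h_i)-\tfrac12C(C-1)(1-p)^2\sum_{i:\,h_i\ne h_{i+1}}p^{2m_i}+O(1).
\end{equation}

Since $j(h)=1-2Cp^h(1+o(1))$, the second differences of $j$ are negative for $h\ge H$ if $H$ is large. Let $e$ be the piecewise linear interpolant of $j$. Then \eqref{changes} and Jensen's inequality give \eqref{sparsebound}.

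If $H\le h\le N/n<h+1$, write $N$ as a sum of $n$ terms, first some equal to $h$ and then the rest equal to $h+1$. The partial sums form the \emph{two-block design}. By \eqref{exp} its information is $n\,e(N/n)+O(1)$. Thus all assumptions of Lemma~\ref{transfer} hold.

\subsection{The case $C<1$}

Regard a design as an increasing vector $x\in\Z^n$, and let $\mathbf e_i$ be the $i$-th unit vector. For $i<j$ put
\[
 D_{ij}(x)=I(x+\mathbf e_i+\mathbf e_j)-I(x+\mathbf e_i)-I(x+\mathbf e_j)+I(x),
\]
assuming that all four designs are sparse. If $T$ is the set of the other $n-2$ points, then
\[
 D_{ij}(x)=V_T(x_i+1,x_j+1)-V_T(x_i+1,x_j)-V_T(x_i,x_j+1)+V_T(x_i,x_j).
\]
By Lemma~\ref{key} and \eqref{V}, increasing the second argument by one multiplies $V_T$ by $p(1+O(\eta))$. By reflection, increasing the first argument multiplies it by $p^{-1}(1+O(\eta))$. Hence
\[
 D_{ij}(x)=V_T(x_i,x_j)\,\big(2-p-p^{-1}+O(\eta)\big).
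\]
Because $C<1$, all the numbers $A_l$ in Lemma~\ref{key} are positive. Both factors on the right are therefore negative, and
\begin{equation}\label{D}
 B^{-(j-i)}p^{x_j-x_i}\le D_{ij}(x)\le B^{j-i}p^{x_j-x_i}.
\end{equation}

Following \citet{lovasz} and \citet{hajek}, we extend $I$ to the convex set $\{\xi\in\R^n:\xi_{i+1}-\xi_i\ge H\text{ for all }i\}$ by
\[
 \hat I(\xi)=\int_0^1I(\lfloor\xi+\vartheta\one\rfloor)\,d\vartheta .
\]
The integrand has period one in $\vartheta$. So $\hat I$ is invariant under adding multiples of $\one$. It is also continuous and agrees with $I$ at integer vectors.

Away from the hyperplanes $\xi_j-\xi_i=k$, $k\in\Z$, the coordinates of $\lfloor\xi+\vartheta\one\rfloor$ jump one at a time as $\vartheta$ grows. There $\hat I$ is locally affine, and $\partial\hat I/\partial\xi_i$ is the increment of $I$ at the jump of coordinate $i$. Suppose that $\xi_j-\xi_i$ increases through $k$ at an interior point that lies on no other hyperplane. Then the jumps of coordinates $i$ and $j$ exchange their order, so the gradient changes by
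\begin{equation}\label{jump}
 -D_{ij}(x)(\mathbf e_j-\mathbf e_i)\qquad\text{for some $x$ with }x_j-x_i=k .
\end{equation}
By \eqref{D}, $\hat I$ is concave along every segment in general position. By continuity it is concave.

Let $E_n(\beta)=\hat I(\beta,2\beta,\dots,n\beta)$ for $\beta\ge H$. For uniformly distributed $\vartheta$, the gaps $h_i(\vartheta)=\lfloor(i+1)\beta+\vartheta\rfloor-\lfloor i\beta+\vartheta\rfloor$ form a stationary sequence. So \eqref{exp} gives $E_n(\beta)=n\,e(\beta)+O(1)$, where
\begin{equation}\label{e}
 e(\beta)=1+\sum_{l\ge1}\int_0^1V\big(h_1(\vartheta),\dots,h_l(\vartheta)\big)\,d\vartheta .
\end{equation}
The function $e$ is concave, being the limit of $E_n/n$, and $e(\infty)=1$. If $N/n\ge H$, then for some $\vartheta\in[0,1)$ the \emph{balanced design} $\{\lfloor iN/n+\vartheta\rfloor:1\le i\le n\}$ has information at least $n\,e(N/n)-O(1)$. Thus $J(\rho)\ge\rho\,e(1/\rho)$.

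To prove \eqref{sparsebound}, extend a sparse set periodically by $x_{i+n}=x_i+n\beta$. For any $L$, the average of the $n$ vectors $(x_{i+1},\dots,x_{i+L})$, $i=1,\dots,n$, has all gaps equal to $\beta$. By concavity of $\hat I$,
\[
 \frac1L\sum_{i=1}^nI(x_{i+1},\dots,x_{i+L})\le\frac nL\,E_L(\beta).
\]
As $L\to\infty$, the right side tends to $n\,e(\beta)$. The left side tends to $n+\sum_{l\ge1}\sum_{i=1}^nV(h_i,\dots,h_{i+l-1})$, which is $I(S)+O(1)$. So Lemma~\ref{transfer} applies in this case too.

Finally we determine the structure of $e$. Let $H<\beta_1<\beta_2$ be irrational. Translate the segment $\{(\beta,\dots,n\beta):\beta_1\le\beta\le\beta_2\}$ by a small vector in general position. This changes neither the slopes at its ends nor the set of hyperplanes that it crosses. For $j-i=l$, the hyperplane $\xi_j-\xi_i=k$ is crossed if and only if $\beta_1<k/l<\beta_2$. By \eqref{jump} the slope then drops by $lD_{ij}(x)$. Hence \eqref{D} gives
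\[
 \sum(n-l)\,l\,B^{-l}p^k\le E_n'(\beta_1)-E_n'(\beta_2)\le\sum(n-l)\,l\,B^lp^k,
\]
with sums over $1\le l<n$ and $\beta_1<k/l<\beta_2$. Divide by $n$ and let $n\to\infty$. Derivatives of concave functions converge wherever the limit is differentiable. As measures on $(H,\infty)$ we therefore have
\begin{equation}\label{atoms}
 \sum_{l\ge1}\sum_{k>lH}l\,B^{-l}p^k\,\delta_{k/l}\ \le\ -e''\ \le\ \sum_{l\ge1}\sum_{k>lH}l\,B^lp^k\,\delta_{k/l}.
\end{equation}
The measure on the right is finite. So $-e''$ is concentrated on the rationals and has an atom at each of them.

With $\beta=1/\rho$ we have $J'(\rho)=e(\beta)-\beta e'(\beta)$, whose differential is $-\beta\,de'(\beta)$. Thus $J'$ is a strictly decreasing pure jump function on $(0,\rho_0)$, with jumps exactly at the rationals. Its inverse $R$ is continuous, and the jumps of $J'$ are the intervals on which $R$ is constant. Their lengths add up to $J'(0+)-J'(\rho_0-)$.

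\subsection{Two families of autoregressive processes}\label{families}

We begin with a sufficient condition for (B). Suppose that all $r_k$ are positive and that $w=\Sigma_S^{-1}\one$ is nonnegative for every $S$. The equations $\Sigma_Sw=\one$ give $w_i\le1$ and $(1+r_{h_i})(w_i+w_{i+1})\le2$. Since $I(S)=\sum w_i$,
\begin{equation}\label{Bcrit}
 I(S)\le|S|-\sum_i\frac{r_{h_i}}{1+r_{h_i}},
\end{equation}
which implies (B). The weights are nonnegative, for instance, if $r_k>0$ and $\sum_{k\ge1}r_k<1/2$. In that case $w\mapsto\one-(\Sigma_S-\Id)w$ is a contraction of $[0,1]^S$ into itself.

\medskip\noindent
\emph{Positive roots.} Let $q\ge2$ and let the roots be $p=p_1>p_2\ge\dots\ge p_q>0$. Then $r_k$ is proportional to $\sum_yv_yp^{|k-y|}$, where $v$ is the autocovariance of the process with roots $p_2,\dots,p_q$. We have $v_y>0$ and $v_y=O((\tau p)^{|y|})$ for some $\tau<1$. So (A) holds with
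\[
 C=\sum_yv_yp^{-y}\Big/\sum_yv_yp^{|y|}>1 .
\]

The weights can be negative for these processes, and (B) needs a different argument. Let $x=\cos^2(\omega/2)$ and $W(u)=\sum_{i\ge0}u^i/(i!)^2$. For $y>0$ let $c_k(y)>0$ be the correlations whose spectral density is proportional to $\exp(y\cos\omega)$. The convolution of this function with itself is proportional to $W(y^2x)$. Hence $W(y^2x)$ is, up to a factor, the spectral density of the correlations $c_k(y)^2$.

The density $s$ is proportional to $\prod_i(\lambda_i-x)^{-1}$ with $\lambda_i=(1+p_i)^2/(4p_i)>1$. This product equals $\int_0^\infty\exp(tx)\pi(t)\,dt$, where $\pi>0$ is the convolution of the functions $\exp(-\lambda_it)$ on $(0,\infty)$. Moreover $\exp(tx)=\int_0^\infty\exp(-u)W(utx)\,du$. It follows that
\begin{equation}\label{mix}
 r_k=\int_0^\infty c_k(y)^2\,\Pi(dy)
\end{equation}
for a probability measure $\Pi$ that charges every subinterval of $(0,\infty)$.

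Each component of this mixture satisfies $I(S)\le|S|$, by an inequality of \citet{vyb}. To see this, write $c_{j-k}(y)=v_j^Tv_k$ with unit vectors $v_j$, $j\in S$. The matrix $Z=\sum w_jv_jv_j^T$ has rank at most $|S|$, so
\[
 \sum_{j,k}w_jw_k\,c_{j-k}(y)^2=\mathrm{tr}\,Z^2\ge\frac{(\mathrm{tr}\,Z)^2}{|S|}=\frac{(\sum w_j)^2}{|S|}.
\]
For small $y$ we have $\sum_{k\ge1}c_k(y)^2<1/2$, and the component satisfies the stronger bound \eqref{Bcrit}. By \eqref{var}, $I(S)$ is a convex function of $\Sigma_S$. Integrating the bounds with respect to $\Pi$ therefore proves (B).

\medskip\noindent
\emph{Nonnegative partial correlations.} Let $q\ge2$, and suppose that the Fourier coefficients of $1/s$ satisfy
\begin{equation}\label{Mmat}
 Q_1<0,\qquad Q_q<0,\qquad Q_k\le0\quad(1<k<q).
\end{equation}
Since $\sigma_z^2Q_k=-a_k+\sum_{i=1}^{q-k}a_ia_{i+k}$ and $\sum a_i<1$, this holds if $a_1\ge\dots\ge a_q>0$. It also holds for every AR$(2)$ process with $a_1,a_2>0$.

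We have $\sum_{k\ne0}|Q_k|=Q_0-b<Q_0$. Considering an infimum gives a maximum principle: if $v$ is bounded on $A\subset\Z$, $Qv\ge0$ on $A$, and $v\ge0$ at the sites outside $A$ within distance $q$ of $A$, then $v\ge0$ on $A$.

As $Qr=\delta_0$, this gives $r\ge0$, and then $Q_0r_{k+1}\ge|Q_1|r_k$ gives $r>0$. For $w=\Sigma_S^{-1}\one$ put $v(y)=1-\sum_{x\in S}w_xr_{y-x}$. Then $v=0$ on $S$ and $Qv=b$ outside $S$, so $v\ge0$. On $S$ we obtain $w=b-Qv\ge b$. Thus \eqref{Bcrit} applies and (B) holds.

The function $Q(z)=\sum_kQ_kz^k$ has a positive derivative on $(0,1)$ and increases there from $-\infty$ to $b$. So it has a simple zero $p\in(0,1)$. For $p\le|z|\le1$ we have $\mathrm{Re}\,Q(z)\ge Q(|z|)\ge0$, and both inequalities are equalities only at $z=p$. Moving the contour in $r_k=(2\pi i)^{-1}\oint z^{k-1}Q(z)^{-1}dz$ across $|z|=p$ gives the expansion in (A), with $C=1/(pQ'(p))>0$.

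To see that $C<1$, let $v(x)=p^x-r_x$. Then $Qv=0$ for $x\ge1$, $v\ge0$ for $x\le0$, and $v(-1)>0$. By the maximum principle $v\ge0$ everywhere. Now $Q_0v(q-1)\ge|Q_q|v(-1)>0$, and positivity spreads to all $x\ge1$ because $Q_1<0$. Choose $\delta>0$ with $v(x)\ge\delta p^x$ for $1\le x\le q$. The maximum principle extends this inequality to all $x>q$. Hence $C\le1-\delta$.

\subsection{General statement}

We collect the results of this section.

\begin{theorem}\label{th3}
Assume {\rm(A)} and {\rm(B)}. There is $\rho_0>0$ for which $c_1=J'(\rho_0-)<J'(0+)=1$ and the following holds.

\smallskip\noindent
{\rm(a)} Let $C>1$. On $(0,\rho_0]$, $J$ is the polygon with vertices $(1/h,j(h)/h)$. For $n\le\rho_0N$, the two-block design maximizes $I$ over all $n$-point designs up to $O(1)$.

\smallskip\noindent
{\rm(b)} Let $C<1$. On $(0,\rho_0]$, $J(\rho)=\rho\,e(1/\rho)$ with $e$ given by \eqref{e}. On $(0,\rho_0)$ the function $J$ is strictly concave and is differentiable exactly at the irrational points. On $(c_1,1)$ the function $R$ is a complete devil's staircase: it is continuous, it takes each rational value in $(0,\rho_0)$ on an interval of positive length, and these intervals have total length $1-c_1$. For $n\le\rho_0N$, a balanced design maximizes $I$ over all $n$-point designs up to $O(1)$.

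\smallskip\noindent
For every $q\ge2$, part {\rm(a)} applies to all {\rm AR}$(q)$ processes with roots $p_1>p_2\ge\dots\ge p_q>0$. Part {\rm(b)} applies to all {\rm AR}$(q)$ processes satisfying \eqref{Mmat}. These include the processes with $a_1\ge\dots\ge a_q>0$ and the {\rm AR}$(2)$ processes with $a_1,a_2>0$.
\end{theorem}

For small sampling fractions the theorem describes the whole optimal density. Consider a regular problem and fix $c_2\in(c_1,1)$. The function $\psi/\max\psi$ belongs to the unit sphere of the finite-dimensional space spanned by the products of components of $f$, and this sphere is equicontinuous. So $\psi\ge(c_1/c_2)\max\psi$ on an interval of a length $d_0>0$ that does not depend on $\psi$. If $\kappa\le c_1\max\psi$, then \eqref{density} gives $\alpha\ge\alpha_0:=d_0\min R(c_2)>0$. For $\alpha<\alpha_0$ we thus have $\kappa/\psi>c_1$ everywhere. If $f$ is analytic, then $\psi$ has finitely many critical points, and preimages of null sets under $\psi$ are null. This proves the following corollary.

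\begin{corollary}\label{cor}
Assume {\rm(A)} and {\rm(B)}, and let $f$ be analytic on $[0,1]$. There is $\alpha_0>0$ such that, in every regular problem with $\alpha<\alpha_0$, the limiting density $\rho^*$ of the exact optimal designs has the following form. If $C>1$, it takes only the values $0$ and $1/h$, $h\in\mathbb N$. If $C<1$, it is continuous, it is locally constant and rational on an open set of full measure, and it takes each rational value strictly between its minimum and maximum on an interval of positive length.
\end{corollary}

\begin{remark}
The proof gives no useful numerical value of $\rho_0$. Beyond the cases of Theorem~\ref{th2}, we do not determine $J$ at high densities, nor for processes that violate (A) or (B). Some condition like (B) is necessary. If $I(T)>|T|$ for one set $T$, then distant copies of $T$ give $J'(0+)>1$, and isolated observations are not optimal at low densities.
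\end{remark}

\section{Examples}\label{sec5}

\subsection{Optimal densities}

For AR$(1)$ errors, $j(h)=(1-a_1^h)/(1+a_1^h)$. If $a_1<0$, this is largest at $h=1$, and Theorem~\ref{th2} gives $J(\rho)=\rho(1-a_1)/(1+a_1)$. In a regular problem one therefore observes every grid point at which $\psi$ exceeds a threshold, just as for uncorrelated errors.

Next let $f(t)=t$ and $\Phi(M)=M$, so that $\psi(t)=t^2$. For each $\alpha\in(0,1)$ the optimal density is $\rho^*(t)=R(\kappa/t^2)$, where $\kappa$ is chosen so that $\int\rho^*=\alpha$. Take AR$(2)$ errors with $a_1>0$. If $a_2\le0$, this density is a step function with values in $\{0,1,\frac12,\frac13,\dots\}$. If $a_2>0$, however small, then $0<\kappa<1$ and $\rho^*$ vanishes on $[0,\sqrt\kappa]$. Between $\sqrt\kappa$ and $\min(1,\sqrt{\kappa/c_1})$ it is a complete devil's staircase. In this model the staircase is present for every sampling fraction.

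\subsection{Construction of the designs}

For analytic $f$, the density $\rho^*$ in Theorem~\ref{th2} and Corollary~\ref{cor} is constant on each of countably many intervals of total length one. On each interval where it is positive we use the periodic pattern that attains $J$. This is $\cP_h$ in Theorem~\ref{th2}, $h\Z$ if $C>1$, and $\{\lfloor i/\rho^*\rfloor:i\in\Z\}$ if $C<1$.

The resulting designs are asymptotically optimal. Indeed, keep finitely many intervals of total length close to one, cut each pattern into long pieces separated by $d$ deleted sites, and apply Lemma~\ref{block}(ii). The sample size can be corrected by changing $o(N)$ points, which affects only $o(N)$ pieces.

In the location model, a natural choice is to round $n$ equally spaced points to the grid. This produces a balanced design. Let $\alpha<\rho_0$, and suppose that $1/\alpha$ is not an integer. If $C<1$, balanced designs are asymptotically optimal. Designs made of a fixed number of equidistant blocks then lose a positive fraction of the information, by \eqref{upper} and the strict concavity of $J$. If $C>1$ the roles are reversed. A balanced design has a number of changes proportional to $N$, and \eqref{changes} shows that it loses a positive fraction against the two-block design.

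\subsection{Numerical comparison}

Table~\ref{tab} compares the two kinds of pattern in Theorem~\ref{th2}. The first process has the double root $1/2$, and $r_k=2^{-k}(1+3k/5)$ for $k\ge0$. The second has the roots $1/2$ and $-3/4$, and $r_k=\frac7{25}2^{-k}+\frac{18}{25}(-\frac34)^k$. For the second process the choice of pattern matters greatly. In the location model with $\alpha=1/2$, observing every second point gives only about $22\%$ of the information obtained by alternately observing two points and omitting two.

\begin{table}[ht]
\caption{\it Information per observation at density $1/h$ for equidistant points and for adjacent pairs.}\label{tab}
\medskip\centering
\begin{tabular}{llcccc}
\hline
$(a_1,a_2)$ & pattern & $h=1$ & $h=2$ & $h=3$ & $h=4$\\
\hline
$(1,-1/4)$ & $h\Z$ & 0.185 & 0.366 & 0.534 & 0.678\\
 & $\{0,1\}+2h\Z$ & 0.185 & 0.356 & 0.472 & 0.527\\
$(-1/4,3/8)$ & $h\Z$ & 1.061 & 0.329 & 1.532 & 0.587\\
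 & $\{0,1\}+2h\Z$ & 1.061 & 1.524 & 1.647 & 1.671\\
\hline
\end{tabular}
\end{table}

\end{document}
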